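\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\comm}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{\bf Exact Competitive Ratios for Utilizing Constant Disturbances with Local Models and Linear Periodic Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farokhi, Langbort, and Johansson obtained a competitive ratio for disturbance accommodation from local models that is independent of the coupling strength. Their cost does not charge for canceling the disturbance. We determine what remains of such a guarantee when the whole control effort is charged. The plant is a fully-actuated network of scalar discrete-time subsystems, with input gains of magnitude at least $\epsilon$ and a constant disturbance, and the cost is the long-run average of $\|x\|^2+\|u\|^2$. Each subcontroller is linear with period $T$, starts at rest, measures the full state, and is designed from the model of its own subsystem. For every plant graph, the best competitive ratio is $\infty$, $1+1/\epsilon^2$, or $1$, according to how $T$ compares with the in-degrees. In particular, time-invariant controllers can achieve a finite ratio exactly when no node has two incoming edges, self-loops included. If all self-loops are present and the system matrix has norm at most $\alpha$, the best ratio is the solution of the scalar Riccati equation with data $(\alpha,\epsilon)$ while $T$ is below the largest in-degree, and it is one from then on. Both results extend to groups of subsystems that pool their models. The controllers attaining $1$ and $1+1/\epsilon^2$ signal through the plant and rely on identical copies of a model-free filter.
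\end{abstract}

\section{Introduction}
Power networks, supply chains, and other interconnected systems are often operated by parties that measure one another's states but keep their models private. Each subcontroller must then be designed from a part of the plant model. Langbort and Delvenne~\cite{LD} measured the resulting loss by the competitive ratio, which compares a design strategy, in the worst case, with the optimal design based on the full model. For fully-actuated plants with input gains at least $\epsilon$, the deadbeat strategy has ratio $1+1/\epsilon^2$~\cite{FLJstatic}. Farokhi, Langbort, and Johansson~\cite{FLJ,FLJjournal} added an input disturbance $w$ and obtained the ratio $(2\epsilon^2+1+\sqrt{4\epsilon^2+1})/(2\epsilon^2)$ for a time-invariant dynamic deadbeat strategy. Neither number depends on the size of the network or on the strength of its couplings.

The cost in~\cite{FLJ,FLJjournal} penalizes $u+w$, so the effort spent on canceling the disturbance is free. If the input $u$ itself is charged, cancellation is wasteful, and the controller should let the couplings absorb part of the disturbance. Following Johnson~\cite{Johnson}, we call this disturbance utilization. For constant disturbances it is an optimal steady-state control problem, which is well understood when the full model is available~\cite{LSM}. Distributed solutions based on communication among the controllers are studied in~\cite{MB}, and the sub-optimality of one communication-free scheme is bounded in~\cite{Wang} under a weak-coupling assumption. Farokhi and Johansson~\cite{FJ} reach ratio one for a stochastic average cost by using nonlinear adaptive controllers. These works leave open the best ratio that linear controllers designed from local models can achieve for disturbance utilization.

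We compute this ratio for constant disturbances, the average cost, and linear controllers of any given period $T$ that measure the full state. The case $T=1$ is the controller class of~\cite{FLJ}. Let $\Delta$ be the largest in-degree of the plant graph, counting self-loops, and let $\Delta^+$ be the same number after all self-loops are added. With unbounded couplings, as in~\cite{FLJ}, the best ratio is
\[
\infty \ \text{ if } T<\Delta,\qquad 1+1/\epsilon^2 \ \text{ if } \Delta\le T<\Delta^+,\qquad 1 \ \text{ if } T\ge\Delta^+ .
\]
If all self-loops are present and the system matrix has norm at most $\alpha$, the value $\infty$ is replaced by
\begin{equation}\label{eq:p}
p=\frac{\alpha^2+\epsilon^2-1+\sqrt{(\alpha^2+\epsilon^2-1)^2+4\epsilon^2}}{2\epsilon^2}.
\end{equation}
A longer period thus brings no gain until it reaches $\Delta$, and then it removes the entire loss. Model information can behave just as abruptly. On the complete plant graph with $T=1$, withholding a single model from a single designer raises the best ratio from $1$ to $p$.

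The cause is a shortage of dimensions. To absorb a disturbance at node $j$, the nodes that feed $j$ should move in a direction that depends on the model of $j$. If they do not know that model, they must infer the direction from the state of $j$, and a linear controller of period $T$ can extract only $T$ degrees of freedom from one scalar signal. Our lower bounds make this precise for controllers of any finite order, with no continuity assumption on the design strategy. They say nothing about nonlinear controllers.

Several ingredients come from earlier work. Signaling through the plant by time-varying feedback is classical in decentralized control~\cite{KHY,AM}, and counting the dimension of a message space is classical in mechanism design~\cite{MR}. Our signaling strategy runs a variant of Cimmino's iteration~\cite{Cimmino} on top of the deadbeat controller of~\cite{FLJ}. The strategy that attains $p$ is a form of regularized online balanced descent~\cite{Goel}, and $p$ is the ratio proved for that algorithm by Shi et al.~\cite[Theorem~1]{Shi}, with their $m$ equal to $\epsilon^2$. Their loss is caused by an unknown future. We show that missing models force exactly the same loss even though the disturbance never changes.

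Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:pre} constructs and analyzes the design strategies. Section~\ref{sec:plant} proves the lower bounds and solves the problem for purely local models. Section~\ref{sec:design} treats richer design graphs, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
Sets are written in calligraphic letters. Row $j$ of a matrix $A$ is $A_j$, its entries are $a_{ji}$, and $e_j$ is the $j$th unit vector. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $(x,u)$ is the column vector obtained by stacking $x$ and $u$. A vector is supported on a set if its entries outside that set vanish.

Graphs are directed, have node set $\{1,\dots,n\}$, and may have self-loops. A complete graph has all $n^2$ edges, and a totally disconnected graph has no edge between distinct nodes. We write $G'\supseteq G$ if $G'$ contains every edge of $G$.

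\section{Mathematical Formulation}\label{sec:form}

\subsection{Plant Model}
We consider the plants of~\cite{FLJ} with a constant disturbance,
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+B(u(k)+w_0),\qquad x(0)=x_0,
\end{equation}
where $x(k),u(k),w_0\in\mathbb{R}^n$. Fix a plant graph $G_\p$ with edge set $E_\p$, and numbers $\epsilon>0$ and $\alpha\in(0,\infty]$. Let $\cA_\alpha$ consist of the real matrices $A$ with $\|A\|\le\alpha$ and with $a_{ji}=0$ whenever $(i,j)\notin E_\p$. The set $\p_\alpha$ consists of the plants $P=(A,B,x_0,w_0)$ for which $A\in\cA_\alpha$ and $B$ is diagonal with $|b_{jj}|\ge\epsilon$. The matrices allowed in~\cite{FLJ} are those with $\alpha=\infty$. Throughout, we use
\[
F=I-A,\qquad M=[\,F\;\;{-B}\,],\qquad v=Bw_0 .
\]
A vector $z=(x,u)$ with $Mz=v$ is called an equilibrium.

For a set of nodes $\cU$, let $\cN(\cU)$ be the set of all $i$ such that $(i,j)\in E_\p$ for some $j\in\cU$. Then
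\[
\Delta=\max_j|\cN(\{j\})|,\qquad \Delta^+=\max_j|\cN(\{j\})\cup\{j\}|\in\{\Delta,\Delta+1\}.
\]

\subsection{Controller}\label{sec:controller}
Fix an integer $T\ge1$. Subcontroller $i$ is a finite-dimensional linear system
\begin{align*}
\xi_i(k+1)&=A_K^i(k)\xi_i(k)+B_K^i(k)x(k),\qquad \xi_i(0)=0,\\
u_i(k)&=C_K^i(k)\xi_i(k)+D_K^i(k)x(k),
\end{align*}
whose coefficients are $T$-periodic in $k$. It may use $x_j$ only if $(j,i)$ is an edge of the control graph $G_\K$, which contains all self-loops. As in~\cite{FLJ}, the subcontrollers start at rest and share no state variables, and their joint realization need not be minimal.

\subsection{Control Design Methods}
The model of subsystem $j$ is the pair $(A_j,b_{jj})$. Let $G_\comm$ be a design graph whose edge set $E_\comm$ contains all self-loops. A design strategy $\Gamma$ assigns a controller to each pair $(A,B)$, in such a way that subcontroller $i$ depends only on the models of those $j$ with $(j,i)\in E_\comm$. The graphs and the numbers $\epsilon$, $\alpha$, and $T$ are public, whereas no designer knows $x_0$ or $w_0$. We write $\comm_T$ for the set of these strategies. The designers who know at least one model in $\cU$ form the set
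\[
\cI(\cU)=\{i \mid (j,i)\in E_\comm \text{ for some } j\in\cU\}\supseteq\cU .
\]
We call $G_\comm$ a \emph{partition graph} if the nodes are divided into groups and $(j,i)\in E_\comm$ exactly when $i$ and $j$ lie in the same group. The totally disconnected design graph is the partition graph whose groups are single nodes.

\subsection{Performance Metrics}
The cost of a controller $K$ on a plant $P$ is
\begin{equation}\label{eq:cost}
J_P(K)=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\big(\|x(k)\|^2+\|u(k)\|^2\big).
\end{equation}
Let $J_P^*$ be the infimum of the right-hand side over all input sequences. Lemma~\ref{lem:signal} shows that, for each $(A,B)$, one centralized time-invariant controller attains $J_P^*$ for all $x_0$ and $w_0$. So $J_P^*$ is also the cost of the optimal design with full model information.

\begin{definition}[Competitive Ratio]
The competitive ratio of a strategy $\Gamma$ is
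\[
r_\alpha(\Gamma)=\sup_{P\in\p_\alpha}\frac{J_P(\Gamma(A,B))}{J_P^*},
\]
where $0/0=1$ and $c/0=\infty$ for $c>0$. In particular, $r_\alpha(\Gamma)\ge1$.
\end{definition}

\subsection{Problem Formulation}
Given the three graphs and the period, we seek the value
\[
r^*_\alpha(T)=\inf_{\Gamma\in\comm_T}r_\alpha(\Gamma)
\]
and a strategy that attains it.

\section{Preliminary Results}\label{sec:pre}
We first compute $J_P^*$ and then construct the strategies that will turn out to be optimal.

\subsection{Optimal Centralized Cost}

\begin{lemma}\label{lem:opt}
We have $J_P^*=\min\{\|z\|^2 \mid Mz=v\}$. Moreover, every equilibrium $z$ and every $\lambda\in\mathbb{R}^n$ satisfy
\begin{equation}\label{eq:dual}
J_P^*\ge\|z\|^2-\|z-M^\top\lambda\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take an input sequence of finite cost, so that $\|x(N)\|=O(\sqrt N)$. Let $\bar z_N$ be the mean of $(x(k),u(k))$ over $0\le k<N$. By~\eqref{eq:plant} and convexity,
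\begin{equation}\label{eq:mean}
M\bar z_N=v-\frac{x(N)-x_0}{N}\to v,\qquad
\|\bar z_N\|^2\le\frac1N\sum_{k=0}^{N-1}\big(\|x(k)\|^2+\|u(k)\|^2\big).
\end{equation}
Hence $\bar z_N$ has a limit point, which is an equilibrium whose squared norm is at most the cost. Conversely, since $B$ is invertible, any equilibrium can be reached in one step and then maintained. This proves the formula. The equilibrium of least norm is the orthogonal projection of any equilibrium $z$ onto the range of $M^\top$, so~\eqref{eq:dual} follows from the Pythagorean theorem.
\end{proof}

\subsection{Leaky Deadbeat Control Design Strategy}
All our strategies choose a target $\tau(k)$ for the next state and apply
\begin{equation}\label{eq:steer}
\begin{aligned}
\hat v(k)&=x(k)-\zeta(k),\\
u(k)&=B^{-1}\big(\tau(k)-Ax(k)-\hat v(k)\big),\\
\zeta(k+1)&=\tau(k)-\hat v(k),\qquad \zeta(0)=0 .
\end{aligned}
\end{equation}
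Row $j$ of these equations involves only $\tau_j$ and the model of subsystem $j$. Substitution in~\eqref{eq:plant} gives $x(k+1)=\zeta(k+1)+v$. Therefore, whatever the initial values are,
\begin{equation}\label{eq:hit}
\hat v(k)=v\quad\text{and}\quad x(k+1)=\tau(k)\qquad\text{for all }k\ge1 .
\end{equation}
The choice $\tau=0$ is the deadbeat strategy of~\cite{FLJ} for constant disturbances.

For $\alpha<\infty$, the number $p$ in~\eqref{eq:p} is the positive solution of the scalar Riccati equation $p=1+\alpha^2p/(1+\epsilon^2p)$. We use this equation in the form
\begin{equation}\label{eq:ric}
\alpha^2=\theta(1+\epsilon^2p),\qquad\text{where }\theta=1-1/p\in(0,1).
\end{equation}

\begin{definition}
For $\alpha<\infty$, the leaky deadbeat strategy $\Gamma^\Lambda$ is~\eqref{eq:steer} with
\[
\tau(k)=(I+pB^2)^{-1}\big(Ax(k)+\hat v(k)\big).
\]
\end{definition}

This strategy is time-invariant and has one state per node. If $G_\K\supseteq G_\p$, it belongs to $\comm_T$ for every $T$ and every design graph.

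\begin{lemma}\label{lem:leaky}
For $\alpha<\infty$, the closed loop under $\Gamma^\Lambda$ is exponentially stable and $r_\alpha(\Gamma^\Lambda)\le p$.
\end{lemma}

\begin{proof}
For $k\ge1$ we have $x(k+1)=(I+pB^2)^{-1}(Ax(k)+v)$ and $\zeta(k)=x(k)-v$. This recursion is a contraction, because~\eqref{eq:ric} gives $\alpha<1+\epsilon^2p$. Thus $(x(k),u(k))$ converges to an equilibrium $z=(x,u)$, and $Bu=x-Ax-v=-pB^2x$. So $u=-pBx$ and $z-M^\top x=(A^\top x,\theta u)$. Using~\eqref{eq:ric} and $\|u\|\ge p\epsilon\|x\|$, we get
\[
\|z-M^\top x\|^2\le\theta(1+\epsilon^2p)\|x\|^2+\theta^2\|u\|^2
\le\theta\|x\|^2+\Big(\frac\theta p+\theta^2\Big)\|u\|^2=\theta\|z\|^2 .
\]
The cost is $\|z\|^2$, and~\eqref{eq:dual} with $\lambda=x$ gives $J_P^*\ge\|z\|^2/p$.
\end{proof}

\subsection{Signaling Control Design Strategy}
In this subsection, $G_\comm$ is a partition graph and $\cS$ ranges over its groups. The strategy has two versions:
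\[
\begin{array}{llll}
\text{version I:} & L=F, & \gamma=1, & \cR(\cS)=\cN(\cS)\cup\cS;\\[2pt]
\text{version II:} & L=-A, & \gamma=1+1/\epsilon^2, & \cR(\cS)=\cN(\cS).
\end{array}
\]
In both, the rows of $L$ indexed by $\cS$ are supported on $\cR(\cS)$. Put
\[
z(\lambda)=(L^\top\lambda,\,-\gamma B\lambda),\qquad H=FL^\top+\gamma B^2,
\]
so that $Mz(\lambda)=H\lambda$. Let $W$ be the diagonal matrix whose $j$th entry is $1/(n\gamma\|M_j\|^2)$. This entry depends only on the model of subsystem $j$.

\begin{lemma}\label{lem:iter}
In both versions, the iteration
\begin{equation}\label{eq:iter}
\lambda^{t+1}=\lambda^t+W(v-H\lambda^t)
\end{equation}
converges exponentially from every starting point. Its limit $\lambda^\infty$ satisfies $H\lambda^\infty=v$ and $\|z(\lambda^\infty)\|^2\le\gamma J_P^*$.
\end{lemma}

\begin{proof}
Let $\lambda$ be arbitrary and write $z=z(\lambda)$. We claim that
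\begin{equation}\label{eq:angle}
\|z-M^\top\lambda\|^2\le(1-1/\gamma)\|z\|^2 .
\end{equation}
In version I, both sides vanish. In version II, $z-M^\top\lambda=(-\lambda,-(\gamma-1)B\lambda)$ and $\|\lambda\|^2\le(\gamma-1)\|B\lambda\|^2$. The left-hand side is then at most $\gamma(\gamma-1)\|B\lambda\|^2$, while $\|z\|^2\ge\gamma^2\|B\lambda\|^2$. This proves the claim.

Expanding~\eqref{eq:angle} gives
\[
2\lambda^\top H\lambda=2\lambda^\top Mz\ge\|z\|^2/\gamma+\|M^\top\lambda\|^2 .
\]
The Cauchy--Schwarz inequality gives
\[
(H\lambda)^\top W(H\lambda)=\sum_{j=1}^n\frac{(M_jz)^2}{n\gamma\|M_j\|^2}\le\|z\|^2/\gamma .
\]
Hence $V(\lambda)=\lambda^\top W^{-1}\lambda$ satisfies $V((I-WH)\lambda)\le V(\lambda)-\|M^\top\lambda\|^2$. Since $M^\top$ is injective, $I-WH$ has spectral radius less than one. So~\eqref{eq:iter} converges exponentially to the solution of $H\lambda^\infty=v$. The vector $z(\lambda^\infty)$ is an equilibrium, and its norm is bounded by combining~\eqref{eq:dual} and~\eqref{eq:angle}.
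\end{proof}

The only nonlocal quantity in~\eqref{eq:iter} is $L^\top\lambda^t$. Group $\cS$ contributes $|\cR(\cS)|$ numbers to this vector, and it sets $T|\cS|$ state values during one period. The next definition uses the state values to announce the contributions.

\begin{definition}
Suppose that $|\cR(\cS)|\le T|\cS|$ for every group. A channel is a pair $c=(\cS,i)$ with $i\in\cR(\cS)$. Assign to it a slot $(j_c,s_c)\in\cS\times\{1,\dots,T\}$, with distinct slots for distinct channels. The signaling strategy $\Gamma^\Sigma$ maintains a vector $\lambda^t$ and scalars $m_c^t$, all zero at $t=0$. For $t=0,1,\dots$, it applies~\eqref{eq:steer} with
\begin{align}
y_i^t&=\sum_{\cS:\;i\in\cR(\cS)}m^t_{(\cS,i)},\label{eq:y}\\
\lambda^{t+1}&=\lambda^t+W\big(\hat v(tT)-Fy^t-\gamma B^2\lambda^t\big),\label{eq:lam}\\
\tau_{j_c}(tT+s_c-1)&=y^t_{j_c}+\sum_{j\in\cS}l_{ji}\lambda_j^{t+1}-m_c^t\qquad\text{for }c=(\cS,i),\label{eq:send}\\
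m_c^{t+1}&=m_c^t+x_{j_c}(tT+s_c)-y^t_{j_c}.\label{eq:receive}
\end{align}
For a slot $(j,s)$ that belongs to no channel, $\tau_j(tT+s-1)=y_j^t$.
\end{definition}

\begin{lemma}\label{lem:signal}
Let $G_\K$ be complete, and let $G_\comm$ be a partition graph with $|\cR(\cS)|\le T|\cS|$ for every group. Then $\Gamma^\Sigma\in\comm_T$ and $r_\alpha(\Gamma^\Sigma)\le\gamma$ for all $\alpha\in(0,\infty]$. In particular, version I with a single group and $T=1$ attains $J_P^*$.
\end{lemma}

\begin{proof}
The equations are linear and $T$-periodic. They are causal, since $m^t$, $y^t$, and $\lambda^{t+1}$ are available at time $tT$. Equations~\eqref{eq:y} and~\eqref{eq:receive} form a filter that is driven by $x$ and contains no model parameter, so every subcontroller can run a copy of it. Given $x$, $m$, and $y$, the entries of $\lambda$, $\tau$, $\zeta$, and $u$ indexed by $\cS$ are computed from the models in $\cS$ alone. Every subcontroller in $\cS$ can run a copy of this computation too. Thus $\Gamma^\Sigma\in\comm_T$.

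For $t\ge1$, the targets in~\eqref{eq:send} are met, by~\eqref{eq:hit}. Then~\eqref{eq:receive} gives $m^{t+1}_{(\cS,i)}=\sum_{j\in\cS}l_{ji}\lambda_j^{t+1}$, and so $y^{t+1}=L^\top\lambda^{t+1}$. For $t\ge2$, equation~\eqref{eq:lam} therefore coincides with~\eqref{eq:iter}, and $\lambda^t\to\lambda^\infty$. Each difference $x_j(tT+s)-y_j^t$ with $t\ge1$ is either zero or an increment $m_c^{t+1}-m_c^t$, so it tends to zero. It follows that $x(k)\to L^\top\lambda^\infty$ and
\[
Bu(k)=x(k+1)-Ax(k)-v\to FL^\top\lambda^\infty-v=-\gamma B^2\lambda^\infty .
\]
The cost is $\|z(\lambda^\infty)\|^2$, which is at most $\gamma J_P^*$ by Lemma~\ref{lem:iter}.
\end{proof}

\begin{remark}\label{rem:copies}
The convergence argument does not use the initial values. Hence the closed loop is exponentially stable if every variable is stored once. When the subcontrollers keep separate copies, as Subsection~\ref{sec:controller} requires, the copies agree because they start at zero and receive the same measurements. A mismatch between copies, however, need not decay and may grow. For bounded couplings, Theorem~\ref{tho:bounded}(c) removes the copies at an arbitrarily small loss.
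\end{remark}

\section{Plant Graph Influence on Achievable Performance}\label{sec:plant}
The lower bounds rest on four lemmas, which hold for all control and design graphs. We use the standard fact that a finite-dimensional $T$-periodic linear system becomes time-invariant when its signals are stacked in blocks of $T$ samples~\cite{KPT}. Accordingly, let
\[
\tilde x(q)=\sum_{t\ge0}q^t\,\big(x(tT),\dots,x(tT+T-1)\big),
\]
and define $\tilde u(q)$ in the same way.

\begin{lemma}\label{lem:means}
If $J_P(K)<\infty$, then $\tilde x$ is rational and has no pole in $|q|<1$. The time averages $\bar z_N$ converge to an equilibrium $\bar z=(\bar x,\bar u)$ with $\|\bar z\|^2\le J_P(K)$, and $\bar x$ is the value at $q=1$ of the rational vector
\begin{equation}\label{eq:abel}
\varphi(q)=\frac{1-q}{T}\,[\,I\;\cdots\;I\,]\,\tilde x(q).
\end{equation}
\end{lemma}

\begin{proof}
With $w_0$ regarded as a state, the closed loop is an autonomous periodic linear system. So $\tilde x$ and $\tilde u$ are rational. Let $X_t$ be the coefficients of $\tilde x$. Finite cost gives $\sum_{t<N}\|X_t\|^2=O(N)$, and hence $\sum_t\|X_t\|^2|q|^t=O(1/(1-|q|))$ in the open unit disc. By the Cauchy--Schwarz inequality, $\|\tilde x(q)\|=O(1/(1-|q|))$. Thus $\tilde x$ has no pole inside the unit circle and only simple poles on it.

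By partial fractions, $X_t$ is the sum of a constant, finitely many undamped oscillations of mean zero, and a decaying term. The constant is the value of $(1-q)\tilde x(q)$ at $q=1$. The same argument applies to $\tilde u$, so $\bar z_N$ converges and $\bar x=\varphi(1)$. The other claims follow from~\eqref{eq:mean}.
\end{proof}

\begin{lemma}\label{lem:dim}
Fix $\Gamma\in\comm_T$, a set of nodes $\cU$, and the matrix $B$. Consider the plants in $\p_\alpha$ with this $B$, with $x_0=0$, and with $A_i=0$ and $v_i=0$ for all $i\notin\cU$. There is a subspace $\cV\subseteq\mathbb{R}^n$ of dimension at most $T|\cI(\cU)|$ that contains $\bar x$ for every such plant on which $\Gamma$ has finite cost.
\end{lemma}

\begin{proof}
Write $\cI=\cI(\cU)$ and $d=T|\cI|$. The subsystems outside $\cI$, together with their subcontrollers, form a $T$-periodic linear system that is the same for all the plants considered. It starts at rest, and its only input is $x_\cI=(x_j)_{j\in\cI}$. Hence $\tilde x(q)=Y(q)\tilde x_\cI(q)$, where $Y$ is one fixed rational matrix with $d$ columns.

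Take any $d+1$ of these plants with finite cost. Their vectors~\eqref{eq:abel} lie in the column space of $[\,I\;\cdots\;I\,]Y(q)$ over the field of rational functions. All minors of order $d+1$ of the matrix formed by these vectors therefore vanish identically. The vectors have no pole at $q=1$, so the minors vanish there as well. Thus any $d+1$ of the means $\bar x$ are linearly dependent, and their span can serve as $\cV$.
\end{proof}

The next lemma turns a direction orthogonal to $\cV$ into a bad plant.

\begin{lemma}\label{lem:test}
Let $\cU$ and $\cZ$ be sets of nodes with $|\cZ|>T|\cI(\cU)|$, and let $0<\kappa<1$. Suppose that, for every unit vector $h$ supported on $\cZ$, there are a matrix $A\in\cA_\alpha$ whose rows outside $\cU$ vanish and a vector $\lambda$ supported on $\cU$ such that
\begin{equation}\label{eq:test}
\|h-\lambda+A^\top\lambda\|^2+\epsilon^2\|\lambda\|^2\le\kappa .
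\end{equation}
Then $r_\alpha(\Gamma)\ge1/\kappa$ for every $\Gamma\in\comm_T$.
\end{lemma}

\begin{proof}
We may assume that $r_\alpha(\Gamma)<\infty$, so that all costs are finite. Fix $\beta\ge\epsilon$. Set $b_{jj}=\epsilon$ for $j\in\cU$ and $b_{ii}=\beta$ for $i\notin\cU$, and let $\cV$ be the subspace from Lemma~\ref{lem:dim}. Since $|\cZ|>\dim\cV$, some unit vector $h$ supported on $\cZ$ is orthogonal to $\cV$. Choose $A$ and $\lambda$ for this $h$, and put
\[
g=M^\top\lambda=(F^\top\lambda,-\epsilon\lambda).
\]
Inequality~\eqref{eq:test} says that $\|(h,0)-g\|^2\le\kappa$. Hence $g\ne0$, and the sine of the angle between $g$ and the unit vector $(h,0)$ is at most $\sqrt\kappa$. The component $g_\perp$ of $g$ orthogonal to $(h,0)$ thus satisfies $\|g_\perp\|^2\le\kappa\|g\|^2$.

Let $x_0=0$, and choose $w_0$ so that $v$ equals $Mg$ on $\cU$ and vanishes elsewhere. Then $g$ satisfies the equilibrium equations indexed by $\cU$. For $i\notin\cU$, the equation is $x_i=\beta u_i$. Changing these inputs from $0$ to $(F^\top\lambda)_i/\beta$ turns $g$ into an equilibrium, and so
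\[
J_P^*\le(1+\beta^{-2})\|g\|^2 .
\]
The mean $\bar z$ produced by $\Gamma$ is an equilibrium, and it is orthogonal to $(h,0)$ because $\bar x\in\cV$. Since $\lambda$ is supported on $\cU$,
\[
\|g\|^2=\lambda^\top Mg=\lambda^\top v=\lambda^\top M\bar z=g^\top\bar z=g_\perp^\top\bar z\le\sqrt\kappa\,\|g\|\,\|\bar z\| .
\]
By Lemma~\ref{lem:means}, $J_P(\Gamma(A,B))\ge\|g\|^2/\kappa$. Therefore $r_\alpha(\Gamma)\ge1/(\kappa(1+\beta^{-2}))$, and we let $\beta\to\infty$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\cU$ be a set of nodes and $\Gamma\in\comm_T$.
\begin{enumerate}
\item[(a)] If $\alpha=\infty$ and $|\cN(\cU)|>T|\cI(\cU)|$, then $r_\infty(\Gamma)=\infty$.
\item[(b)] If $\alpha=\infty$ and $|\cN(\cU)\cup\cU|>T|\cI(\cU)|$, then $r_\infty(\Gamma)\ge1+1/\epsilon^2$.
\item[(c)] If $\alpha<\infty$, $|\cN(\cU)|>T|\cI(\cU)|$, and every node of $\cU$ has a self-loop in $G_\p$, then $r_\alpha(\Gamma)\ge p$.
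\end{enumerate}
\end{lemma}

\begin{proof}
We start with (a) and (b). Let $h$ be a unit vector supported on $\cN(\cU)\cup\cU$. Let $\lambda$ be supported on $\cU$, with $\lambda_j\ne0$ for all $j\in\cU$. Since the couplings are unbounded, the rows of $A$ in $\cU$ can be chosen to make $A^\top\lambda$ any vector supported on $\cN(\cU)$. Choose them so that $h-\lambda+A^\top\lambda$ vanishes on $\cN(\cU)$. The left-hand side of~\eqref{eq:test} becomes
\[
\sum_{j\in\cU\setminus\cN(\cU)}(h_j-\lambda_j)^2+\epsilon^2\|\lambda\|^2 ,
\]
and its infimum over these $\lambda$ is
\[
\frac{\epsilon^2}{1+\epsilon^2}\sum_{j\in\cU\setminus\cN(\cU)}h_j^2 .
\]
With $\cZ=\cN(\cU)$, Lemma~\ref{lem:test} therefore applies for every $\kappa\in(0,1)$, which proves (a). With $\cZ=\cN(\cU)\cup\cU$, it applies for every $\kappa\in(\epsilon^2/(1+\epsilon^2),1)$, which proves (b).

For (c), take $\cZ=\cN(\cU)$. Because of the self-loops, $\cZ$ can be partitioned into sets $\cZ_j$, $j\in\cU$, with $j\in\cZ_j\subseteq\cN(\{j\})$. Write a unit vector supported on $\cZ$ as $h=\sum_jh^{(j)}$, with $h^{(j)}$ supported on $\cZ_j$. By~\eqref{eq:ric}, $\alpha^2>\theta^2$, so we can define
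\[
\sigma=\frac{\theta}{\sqrt{\alpha^2-\theta^2}},\qquad\text{for which}\quad 1+\sigma^2=\frac{\alpha^2}{\alpha^2-\theta^2}.
\]
For $j\in\cU$, let $\lambda_j=\pm\sigma\|h^{(j)}\|$, with the sign chosen so that $\lambda_jh_j\ge0$. Then
\[
\|h^{(j)}-\lambda_je_j\|^2\le(1+\sigma^2)\|h^{(j)}\|^2 .
\]
Put $A_j=-\theta(h^{(j)}-\lambda_je_j)^\top/\lambda_j$ if $h^{(j)}\ne0$, and let all other rows be zero. The rows respect the plant graph and have disjoint supports, and $\|A_j\|^2\le\theta^2(1+\sigma^2)/\sigma^2=\alpha^2$. Hence $A\in\cA_\alpha$.

By construction, $h-\lambda+A^\top\lambda=(1-\theta)(h-\lambda)=(h-\lambda)/p$. The left-hand side of~\eqref{eq:test} is thus at most
\[
\frac{1+\sigma^2}{p^2}+\epsilon^2\sigma^2=\frac{\alpha^2/p+\epsilon^2p\theta^2}{p(\alpha^2-\theta^2)}=\frac1p ,
\]
where the last step uses $\epsilon^2p\theta^2=\theta\alpha^2-\theta^2$, a consequence of~\eqref{eq:ric}. Lemma~\ref{lem:test} with $\kappa=1/p$ completes the proof.
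\end{proof}

We now solve the problem for a totally disconnected design graph, treating unbounded and bounded couplings in turn.

\subsection{Plants with Unbounded Couplings}

\begin{theorem}\label{tho:three}
Let $G_\p$ be arbitrary, $G_\comm$ be totally disconnected, and $G_\K$ be complete. Then
\[
r_\infty^*(T)=
\begin{cases}
\infty, & T<\Delta,\\
1+1/\epsilon^2, & \Delta\le T<\Delta^+,\\
1, & T\ge\Delta^+ .
\end{cases}
\]
The finite values are attained by versions II and I of $\Gamma^\Sigma$, respectively.
\end{theorem}

\begin{proof}
Here $\cI(\{j\})=\{j\}$. The lower bounds in the first two cases are Lemma~\ref{lem:lower}(a) and (b), applied to a node that attains $\Delta$ or $\Delta^+$. The upper bounds are Lemma~\ref{lem:signal} for groups of one node.
\end{proof}

For $T=1$, a guarantee independent of the couplings therefore exists exactly when every node has at most one incoming edge. Directed paths, rings, and out-trees without self-loops are examples. Even there, the guarantee is out of reach for stable or proportional-integral subcontrollers, such as the deadbeat subcontrollers of~\cite{FLJ}. The proof uses a determinant sign condition of the kind introduced by Niederlinski~\cite{Niederlinski}.

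\begin{theorem}\label{tho:unstable}
Let $G_\p$ contain an edge between distinct nodes, $G_\comm$ be totally disconnected, and $\Gamma\in\comm_1$. If $r_\infty(\Gamma)<\infty$, then for some plant $\Gamma$ produces a subcontroller whose transfer function has a real pole greater than one.
\end{theorem}

\begin{proof}
Suppose that the ratio is finite and that no such pole occurs. Take $(i,j)\in E_\p$ with $i\ne j$. Let $B=\epsilon I$ and $A=ae_je_i^\top$, and let $K_a$ be the transfer function of the controller. Then
\[
E_a(q)\tilde x(q)=x_0+\frac{q}{1-q}\,v,\qquad E_a(q)=I-qA-\epsilon qK_a(1/q).
\]
By assumption, $E_a$ has no pole in $[0,1)$. Lemma~\ref{lem:means}, applied with $v=0$ and arbitrary $x_0$, shows that $E_a^{-1}$ has none either. Since $E_a(0)=I$, we have $\det E_a>0$ on $[0,1)$.

Now let $x_0=0$ and $v=e_j$. Only row $j$ of $E_a$ depends on $a$. By Cramer's rule, $(1-q)\tilde x_i(q)=q\,c(q)/\det E_a(q)$ with a cofactor $c$ that is independent of $a$. So, for any $\rho>0$, the means $\bar x_i$ for $a=\rho$ and for $a=-\rho$ have a nonnegative product. For one of these two plants, $a\bar x_i\ge0$. Its $j$th equilibrium equation gives $\bar x_j-\epsilon\bar u_j=1+a\bar x_i\ge1$, so its cost is at least $1/(1+\epsilon^2)$. However, $x=-e_i/a$ and $u=x/\epsilon$ form an equilibrium, so $J_P^*\le(1+\epsilon^{-2})/\rho^2$. Letting $\rho\to\infty$ gives a contradiction.
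\end{proof}

\subsection{Plants with Bounded Couplings}

\begin{theorem}\label{tho:bounded}
Let $\alpha<\infty$, let $G_\p$ contain all self-loops, and let $G_\comm$ be totally disconnected.
\begin{enumerate}
\item[(a)] If $T<\Delta$ and $G_\K\supseteq G_\p$, then $r_\alpha^*(T)=r_\alpha(\Gamma^\Lambda)=p$.
\item[(b)] If $T\ge\Delta$ and $G_\K$ is complete, then $r_\alpha^*(T)=1$, and version I of $\Gamma^\Sigma$ attains this value.
\item[(c)] If $T\ge\Delta$ and $G_\K$ contains every edge of $G_\p$ in both directions, then $r_\alpha^*(T)=1$. This value is approached by strategies whose closed loops, including the states of all subcontrollers, are exponentially stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (a) follows from Lemma~\ref{lem:leaky} and from Lemma~\ref{lem:lower}(c), applied to a node of in-degree $\Delta$. Statement (b) follows from Lemma~\ref{lem:signal}.

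For (c), fix $\eta>0$. Each node $j$ assigns distinct numbers $s_{ji}\in\{1,\dots,T-1\}$ to the nodes $i\in\cN(\{j\})\setminus\{j\}$, of which there are at most $\Delta-1$. With $W$ as in version I, apply~\eqref{eq:steer} with
\begin{align*}
\lambda^{t+1}&=\lambda^t+W\big(\hat v(tT)-Fx(tT)-B^2\lambda^t\big),\\
\tau_j(tT+s_{ji}-1)&=x_j(tT)+\eta f_{ji}\lambda_j^{t+1},\\
\tau_i(tT+T-1)&=f_{ii}\lambda_i^{t+1}+\frac1\eta\sum_{j\ne i:\;(i,j)\in E_\p}\big(x_j(tT+s_{ji})-x_j(tT)\big).
\end{align*}
All other targets of node $j$ in period $t$ equal $x_j(tT)$. Node $j$ stores only $\zeta_j$, $\lambda_j$, and measurements from the current period. It needs only its own model and the states of itself and its neighbors, so the strategy belongs to $\comm_T$.

For arbitrary initial values of all these variables, \eqref{eq:hit} gives $x(tT)=F^\top\lambda^t$ for $t\ge2$. From then on, $\lambda^t$ follows~\eqref{eq:iter}, and every signal in period $t$ is a fixed linear function of $\lambda^t$ and $v$. Lemma~\ref{lem:iter} gives exponential stability, and $z(\lambda^\infty)=(x^*,u^*)$ has squared norm $J_P^*$.

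The trajectory converges to the periodic one
\[
x(k)=x^*+\eta\,\delta(k),\qquad u(k)=u^*+\eta B^{-1}\big(\delta(k+1)-A\delta(k)\big),
\]
where each $\delta_j(k)$ is zero or of the form $-a_{ji}\lambda_j^\infty$. Since $u^*=-B\lambda^\infty$, we have $\|\delta(k)\|\le\alpha\|\lambda^\infty\|\le(\alpha/\epsilon)\sqrt{J_P^*}$. By the triangle inequality, the competitive ratio is at most
\[
\Big(1+\eta\,\frac\alpha\epsilon\Big(1+\frac{1+\alpha}{\epsilon}\Big)\Big)^2,
\]
which tends to one as $\eta\to0$.
\end{proof}

Since $\Gamma^\Lambda$ is also internally stabilizing, the jump from $p$ to $1$ at $T=\Delta$ persists if internal stability is required and only neighboring states are measured. The size of the jump depends strongly on whether the plant can amplify its state. As $\epsilon\to0$, formula~\eqref{eq:p} gives $p\to1/(1-\alpha^2)$ for $\alpha<1$, $p\sim1/\epsilon$ for $\alpha=1$, and $p\sim(\alpha^2-1)/\epsilon^2$ for $\alpha>1$.

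\section{Design Graph Influence on Achievable Performance}\label{sec:design}
We now let the designers share models. When they do so in groups, the exact tradeoff between group size and period follows from the same lemmas.

\begin{theorem}\label{tho:groups}
Let $G_\comm$ be a partition graph and $G_\K$ be complete. For every plant graph,
\[
r_\infty^*(T)=
\begin{cases}
\infty, & \text{if } |\cN(\cS)|>T|\cS| \text{ for some group } \cS,\\
1, & \text{if } |\cN(\cS)\cup\cS|\le T|\cS| \text{ for every group } \cS,\\
1+1/\epsilon^2, & \text{otherwise}.
\end{cases}
\]
If $\alpha<\infty$ and $G_\p$ contains all self-loops, then $r_\alpha^*(T)=p$ in the first case and $r_\alpha^*(T)=1$ in the second, and the third case does not occur. All the finite values are attained.
\end{theorem}

\begin{proof}
Every group satisfies $\cI(\cS)=\cS$, so Lemma~\ref{lem:lower} with $\cU=\cS$ gives the lower bounds. The upper bounds $1$ and $1+1/\epsilon^2$ come from Lemma~\ref{lem:signal}, and the upper bound $p$ comes from Lemma~\ref{lem:leaky}. With all self-loops present, $\cS\subseteq\cN(\cS)$, which excludes the third case.
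\end{proof}

For a general design graph, one set of models that is known to too few designers cancels the worst-case benefit of all the other sharing.

\begin{theorem}\label{tho:general}
Let $G_\comm$ be arbitrary and $G_\K\supseteq G_\p$. Suppose that $|\cN(\cU)|>T|\cI(\cU)|$ for some set of nodes $\cU$. Then $r_\infty^*(T)=\infty$. If, in addition, every node of $\cU$ has a self-loop in $G_\p$, then $r_\alpha^*(T)=r_\alpha(\Gamma^\Lambda)=p$ for every $\alpha<\infty$. Both conclusions hold, in particular, if $G_\p$ is complete, $T=1$, and $G_\comm$ is not complete.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:lower}(a) and (c) with Lemma~\ref{lem:leaky}. For the last claim, take $(j,i)\notin E_\comm$ and $\cU=\{j\}$. Then $|\cN(\cU)|=n$ and $|\cI(\cU)|\le n-1$.
\end{proof}

For the cost on $u+w$, the design-graph condition of~\cite{FLJ,FLJjournal} asks whether a particular designer knows a particular model, and its proof lets the couplings grow without bound. The condition in Theorem~\ref{tho:general} depends only on the number of informed designers. With self-loops, it gives the exact ratio for every bound on the couplings, however small.

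\section{Conclusions}\label{sec:concl}
We determined how far the coupling-independent guarantee for disturbance accommodation extends when the disturbance is constant and the average control effort is charged in full. With local models, full state measurement, and linear time-invariant controllers, a finite ratio is possible exactly when all in-degrees are at most one. For a coupled plant the best ratio is then $1+1/\epsilon^2$, and unstable subcontrollers are unavoidable. Periodic controllers restore a finite ratio exactly when the period reaches the largest in-degree. For bounded couplings and plant graphs with all self-loops, a first-order time-invariant strategy is optimal below that period, with ratio $p$.

We have not determined the exact ratio for bounded couplings without self-loops, or for design graphs outside Theorems~\ref{tho:groups} and~\ref{tho:general}. It is also open whether the finite values of Theorem~\ref{tho:three} can be approached without the identical copies discussed in Remark~\ref{rem:copies}. Finally, the average cost ignores transients, and their size under the signaling strategies deserves a separate study.

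\end{document}
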